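\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\LL}{\mathcal L}

\title{Short proofs for the optimal partitioning of an interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short proofs of the two main theorems of Tilli and Zucco on minimax
partitions of an interval into $n$ subintervals, for continuous monotone
set-functions. For fixed $n$, among the partitions whose values are
non-decreasing from left to right, one with rightmost cut points has all its
values equal. Existence, the optimality condition and uniqueness then follow by
comparing cut points. As $n\to\infty$, dominated convergence and an elementary
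identity show that the intervals of any optimal partition have asymptotically
equal mass for the limiting measure. This yields the distribution of the cut
points. We also correct two points in the original statements.
\end{abstract}

\maketitle

\section{Introduction}

Cutting an interval into pieces of equal value is a problem shared by several
fields. It describes equitable divisions in mathematical economics, good
choices of knots in approximation theory, and nodal intervals in spectral
theory. We refer to \cite{aumdom,avvkar,burhal,cedopi,lawson,mnss,tilzuc} for a
sample of this literature.

This note concerns the abstract setting of Tilli and Zucco \cite{tilzuc}, from
which they recover the Weyl law and the distribution of the zeros of
Sturm-Liouville eigenfunctions. Our purpose is to simplify the proofs of both
their main results, \cite[Theorems~2.11 and~3.6]{tilzuc}. No result of that
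paper is used.

Let $I:=(a,b)$ with $-\infty\leq a<b\leq+\infty$, and let $n>1$. Any points
$a=x_0\leq x_1\leq\dots\leq x_n=b$ determine a \emph{partition} $\{I_j\}$ of
$I$ into the possibly empty intervals $I_j:=(x_{j-1},x_j)$. We call
$x_1,\dots,x_{n-1}$ its \emph{cut points} and write $\mathcal C_n(I)$ for the
class of these partitions. Given functions $f_1,\dots,f_n$ of a subinterval, we
consider the \emph{minimax problem}
\begin{equation}\label{minimax}
\min_{\{I_j\}\in\mathcal C_n(I)}\ \max_{1\leq j\leq n}f_j(I_j)
\end{equation}
and the \emph{maximin problem}
\begin{equation}\label{maximin}
\max_{\{I_j\}\in\mathcal C_n(I)}\ \min_{1\leq j\leq n}f_j(I_j).
\end{equation}
A partition is called \emph{balanced} if $f_1(I_1)=\dots=f_n(I_n)$.

Section~\ref{sec.fixed} deals with fixed $n$, where the main task is to produce
a balanced partition. In \cite{tilzuc} this is done by an iterative
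modification of a minimizer, which works only under strict monotonicity. For
measures, there are proofs by generalized inverses \cite{cedopi}, by
compactness \cite{aumdom} and by moving knives \cite{segszi}. The shortest
proofs known to us invoke the Borsuk-Ulam theorem \cite{cheze}, Sperner's lemma
\cite{bhsrva}, Brouwer's theorem \cite{barver} or the
Knaster-Kuratowski-Mazurkiewicz theorem (see \cite{avvkar}); these topological
methods do not require monotonicity. We use monotonicity to avoid both the
topology and the iteration. We maximize $x_1+\dots+x_{n-1}$ under the
constraint $f_1(I_1)\leq\dots\leq f_n(I_n)$, and one move of one point shows
that a maximizer is balanced. This is in the spirit of Perron's method of the
largest subsolution; we do not know of an earlier use of it for this problem.
The comparison of two partitions that completes the proof is not new. It is
\cite[Lemma~2.12]{tilzuc}, and the optimality of balanced partitions is
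classical in segmented approximation \cite{lawson,mnss}.

Section~\ref{sec.asymptotic} deals with the limit $n\to\infty$. The proof in
\cite{tilzuc} first applies dominated convergence to step functions. It then
extracts a weak* limit of the empirical measures, differentiates it, bounds an
essential supremum and studies the case of equality. We keep the idea of the
first step and replace all the others by the identity \eqref{identity}, used as
in the proof of Scheff\'e's lemma \cite{scheffe}. The outcome is the stronger
conclusion \eqref{equal}, valid for all optimal partitions, balanced or not.
Related asymptotic results on optimal knots go back at least to
\cite{burhal,mcclure}.

Two points in the statements of \cite{tilzuc} need correction. First,
Theorem~2.11 there asserts that every solution of \eqref{minimax} is balanced,
even without strict monotonicity. This is false (Example~\ref{ex.strict}). We
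prove it in the strict case, and show that in general the balanced partitions
are exactly the common solutions of \eqref{minimax} and \eqref{maximin}.
Second, the counting formula of Theorem~3.6 there holds for every open set $J$
if one counts the intervals \emph{contained} in $J$. It may fail if one counts
the intervals that \emph{meet} $J$ (Example~\ref{ex.open}), and we compute the
limit for both readings. Every other assertion of the two theorems is proved
under the original hypotheses.

\smallskip

\paragraph{\textbf{Notation}} Subintervals of $I$ are open. The closure
$\overline I=[a,b]$ is taken in the extended real line, so it is compact. We
write $\LL$ for Lebesgue measure, $\sharp$ for cardinality, and
$t^+:=\max\{t,0\}$. By $J\downarrow x$ we mean that $J$ is an interval
containing $x$ and $\LL(J)\to0$.

\section{Balanced and optimal partitions for fixed $n$}\label{sec.fixed}

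We begin by recalling the hypotheses of \cite{tilzuc}.

\begin{definition}[Continuity]
A \emph{set-function} $f$ assigns a value in $[0,+\infty]$ to each subinterval
of $I$, including $\emptyset$. It is \emph{continuous} if $f((x,y))$ depends
continuously on the endpoints $x\leq y$ in $\overline I$.
\end{definition}

\begin{definition}[Monotonicity]
A set-function is \emph{increasing} if $J\subsetneq J'$ implies
$f(J)\leq f(J')$, and \emph{decreasing} if it implies $f(J)\geq f(J')$. In
either case it is \emph{monotone}, and \emph{strictly} so if equality never
occurs.
\end{definition}

\begin{definition}[Compatibility]
Monotone set-functions $f_1,\dots,f_n$ are \emph{compatible} if they are all
increasing or all decreasing, and $f_1(\emptyset)=\dots=f_n(\emptyset)$.
\end{definition}

\begin{remark}[Reciprocals]\label{rem.reciprocal}
The map $t\mapsto1/t$ is a decreasing homeomorphism of $[0,+\infty]$. Thus
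replacing each $f_j$ by $1/f_j$ preserves continuity, compatibility, strictness
and balanced partitions. It reverses the monotonicity and exchanges the
solutions of \eqref{minimax} with those of \eqref{maximin}. Since our theorems
cover both problems, it suffices to prove them for increasing set-functions.
\end{remark}

\begin{theorem}[Existence, optimality and uniqueness]\label{thm.fixed}
Let $f_1,\dots,f_n$ be continuous, monotone and compatible set-functions.
\begin{itemize}
\item[(i)] A balanced partition exists.
\item[(ii)] A partition is balanced if and only if it solves both
\eqref{minimax} and \eqref{maximin}. In particular, both problems have
solutions, and their optimal values agree.
\item[(iii)] If all the $f_j$ are strictly monotone, each problem has exactly
one solution, and a partition solves either problem if and only if it is
balanced.
\end{itemize}
\end{theorem}

The key to the proof is the following extremal property.

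\begin{lemma}\label{lem.rightmost}
Let $I$ be bounded and let $f_1,\dots,f_n$ be continuous, increasing and
compatible. Among the partitions that satisfy
\begin{equation}\label{chain}
f_1(I_1)\leq f_2(I_2)\leq\dots\leq f_n(I_n),
\end{equation}
the sum $x_1+\dots+x_{n-1}$ attains its maximum, and every maximizer is
balanced.
\end{lemma}

\begin{proof}
The admissible vectors $(x_1,\dots,x_{n-1})$ form a compact set by continuity,
and this set contains $(a,\dots,a)$ by compatibility. So a maximizer exists.
Suppose that it has $f_j(I_j)<f_{j+1}(I_{j+1})$ for some $j$. Then
$I_{j+1}\neq\emptyset$, because
$f_{j+1}(\emptyset)=f_j(\emptyset)\leq f_j(I_j)$. We may therefore move $x_j$
to the right, so little that the strict inequality persists. The value
$f_j(I_j)$ does not decrease, $f_{j+1}(I_{j+1})$ does not increase, and the
other values are unchanged. Hence \eqref{chain} still holds while the sum has
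grown, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.fixed}]
We take the $f_j$ increasing, by Remark~\ref{rem.reciprocal}.

\smallskip
\emph{Existence.} The change of variable $x\mapsto\arctan x$ makes $I$ bounded,
and Lemma~\ref{lem.rightmost} gives (i).

\smallskip
\emph{Optimality.} Let $\{I_j\}$ be balanced, with endpoints $x_j$ and common
value $m$, and let $\{J_j\}$ be any other partition, with endpoints $y_j$. Let
$k$ be the first index with $x_k<y_k$. If there is none, let $k$ be the last
index with $y_{k-1}<x_{k-1}$. In both cases
$y_{k-1}\leq x_{k-1}\leq x_k\leq y_k$ and one of the outer inequalities is
strict, so $I_k\subsetneq J_k$. Exchanging the two partitions gives an index
$l$ with $J_l\subsetneq I_l$. Therefore
\begin{equation}\label{comparison}
\min_j f_j(J_j)\leq f_l(J_l)\leq m\leq f_k(J_k)\leq\max_j f_j(J_j).
\end{equation}
Thus $\{I_j\}$ solves both problems, with value $m$. Conversely, the least and
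the greatest value of a common solution both equal $m$, so it is balanced.

\smallskip
\emph{Uniqueness.} Under strict monotonicity the two inequalities next to $m$
in \eqref{comparison} are strict, so $\{J_j\}$ solves neither problem. Together
with (i) and (ii), this proves (iii).
\end{proof}

Without strict monotonicity, solving just one of the problems does not force a
partition to be balanced.

\begin{example}[An unbalanced minimizer]\label{ex.strict}
Let $I=(0,3)$, $n=2$ and $f_1(J)=f_2(J)=\min\{\LL(J),1\}$. Every partition has
an interval of length at least $3/2$, so every partition solves
\eqref{minimax}, with value $1$. The cut point $x_1=1/2$ gives the unequal
values $1/2$ and $1$.
\end{example}

\section{Asymptotic equidistribution of optimal partitions}
\label{sec.asymptotic}

From now on all the $f_j$ equal one set-function $f$, independent of $n$, and
$m_n$ denotes the common optimal value of \eqref{minimax} and \eqref{maximin}.
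To a partition $\{I_j^n\}\in\mathcal C_n(I)$ with cut points $x_j^n$ we attach
the probability measure on $\overline I$
\[
\mu_n:=\frac1{n-1}\sum_{j=1}^{n-1}\delta_{x_j^n}.
\]
Two more hypotheses are needed. We state them for increasing $f$; a decreasing
$f$ satisfies them, by definition, when $1/f$ does.

\begin{definition}[Radon-Nikodym property]
An increasing set-function $f$ has the \emph{Radon-Nikodym property} if, for
some $s\in L^1(I)$ with $s>0$ a.e.,
\begin{equation}\label{rn}
\lim_{J\downarrow x}\frac{f(J)}{\LL(J)}=s(x)\quad\text{for a.e. $x\in I$.}
\end{equation}
We then set $S:=\int_I s\,dx$ and let $\mu$ be the probability measure with
density $s/S$.
\end{definition}

\begin{definition}[Domination]
An increasing set-function $f$ is \emph{dominated} if there is $d\in L^1(I)$
such that, for every non-empty bounded interval $J\subseteq I$,
\begin{equation}\label{dom}
\frac{f(J)}{\LL(J)}\leq d(x)\quad\text{for a.e. $x\in J$.}
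\end{equation}
\end{definition}

Since every interval belongs to some partition, \eqref{dom} is what
\cite[Definition~3.2]{tilzuc} requires of bounded intervals.\footnote{Exempting
the intervals with $f(J)=+\infty$ (see \cite[Remark~3.3]{tilzuc}) would change
nothing. The finite values of $f$ on bounded intervals are at most
$\int_I d\,dx$, and $f(\emptyset)=0$ by \eqref{rn}, so a continuous $f$ cannot
reach $+\infty$ on a bounded interval.}

\begin{theorem}[Equidistribution]\label{thm.asymptotic}
Let $f$ be continuous, monotone and dominated, and let it have the
Radon-Nikodym property. Let $\{I_j^n\}$, $n>1$, be any sequence of solutions of
\eqref{minimax}, or any sequence of solutions of \eqref{maximin}. Then, as
$n\to\infty$,
\begin{equation}\label{equal}
\varepsilon_n:=\sum_{j=1}^n\Big|\mu(I_j^n)-\frac1n\Big|\to0.
\end{equation}
The measures $\mu_n$ converge weakly* to $\mu$, and every open set
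$J\subseteq I$ satisfies
\begin{equation}\label{count}
\frac{\sharp\{j: I_j^n\subseteq J\}}{n}\to\mu(J),\qquad
\frac{\sharp\{j: I_j^n\cap J\neq\emptyset\}}{n}\to\mu(\overline J).
\end{equation}
Finally, $nm_n\to S$ if $f$ is increasing, and $m_n/n\to1/S$ if $f$ is
decreasing.
\end{theorem}

By Remark~\ref{rem.reciprocal} we may assume that $f$ is increasing, since
passing to $1/f$ turns $m_n$ into $1/m_n$. Monotonicity and \eqref{rn} give
$f(\emptyset)=0$ and $f(J)>0$ for $J\neq\emptyset$, while \eqref{dom} gives
$f(J)\leq\int_J d\,dx$ for bounded $J$. Applying this to a balanced partition,
of which at most two intervals are unbounded, we find for $n>2$
\[
0<m_n\leq\frac1{n-2}\int_I d\,dx,\qquad\text{so that } m_n\to0.
\]

For an arbitrary sequence of partitions $\{I_j^n\}\in\mathcal C_n(I)$, $n>2$,
define the \emph{excess} and the \emph{deficit}
\[
E_n:=\sum_{j=1}^n\Big(\int_{I_j^n}s\,dx-m_n\Big)^+,\qquad
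D_n:=\sum_{j=1}^n\Big(m_n-\int_{I_j^n}s\,dx\Big)^+.
\]
Their difference does not depend on the partition:
\begin{equation}\label{identity}
E_n-D_n=S-nm_n.
\end{equation}
Each of the two optimization problems controls one of these quantities.

\begin{lemma}\label{lem.onesided}
Let $f$ be increasing and as in Theorem~\ref{thm.asymptotic}.
\begin{itemize}
\item[(a)] If $f(I_j^n)\leq m_n$ for all $j$ and $n$, then $E_n\to0$.
\item[(b)] If $f(I_j^n)\geq m_n$ for all $j$ and $n$, then $D_n\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $g_n:=m_n/\LL(I_j^n)$ on each non-empty bounded $I_j^n$, and $g_n:=0$
elsewhere. The integral of $g_n$ is $m_n$ on each such interval and $0$ on the
other intervals of the partition. Almost every $x\in I$ satisfies \eqref{rn}
and is not a cut point for any $n$. Fix such an $x$, and let $J_n$ be the
interval of the $n$-th partition that contains it.

(a) For each small $\delta>0$, both $f((x-\delta,x))$ and $f((x,x+\delta))$
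exceed $m_n$ when $n$ is large. Then $J_n$ contains neither of these intervals,
so $J_n\subseteq(x-\delta,x+\delta)$. Hence $J_n\downarrow x$ and, for large
$n$,
\[
g_n(x)\geq f(J_n)/\LL(J_n)\to s(x).
\]
Thus $(s-g_n)^+\to0$ a.e. Dominated convergence, with majorant $s$, gives
\[
E_n\leq\int_I(s-g_n)^+\,dx\to0.
\]

(b) Now $g_n(x)\leq f(J_n)/\LL(J_n)$ whenever $J_n$ is bounded, so $g_n\leq d$
a.e. Given $\eta>0$, use \eqref{rn} to choose $\delta>0$ such that
$f(J)/\LL(J)\leq s(x)+\eta$ for all intervals $J\ni x$ shorter than $\delta$.
Whether or not $J_n$ is shorter than $\delta$, we have
\[
g_n(x)\leq\max\{s(x)+\eta,\ m_n/\delta\}.
\]
Thus $(g_n-s)^+\to0$ a.e. No $I_j^n$ is empty, since $m_n>0$, and at most two
are unbounded. Dominated convergence, with majorant $d$, gives
\[
D_n\leq2m_n+\int_I(g_n-s)^+\,dx\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.asymptotic}]
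We apply the lemma first to balanced partitions and then to the given ones.

\smallskip
\emph{Optimal values.} Balanced partitions satisfy the assumptions of both (a)
and (b), so \eqref{identity} yields $nm_n\to S$.

\smallskip
\emph{Equal masses.} The given partitions satisfy the assumption of (a) or that
of (b), so one of $E_n$, $D_n$ tends to $0$. By \eqref{identity} and the first
step, so does the other. This proves \eqref{equal}, because
\[
S\varepsilon_n\leq E_n+D_n+|nm_n-S|.
\]

\smallskip
\emph{Weak* convergence.} Given $t\in I$, choose $k$ with
$x_k^n\leq t<x_{k+1}^n$. Then $\mu_n([a,t])=k/(n-1)$ lies between $k/n$ and
$(k+1)/n$, and so does $\mu([a,t])$ up to an error $\varepsilon_n$. Hence the
distribution functions converge uniformly, which implies weak* convergence.

\smallskip
\emph{Counting.} We have $\max_j\mu(I_j^n)\leq1/n+\varepsilon_n\to0$, and $\mu$
is positive on non-empty intervals. So, if $x\in I$ is never a cut point, the
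interval containing $x$ shrinks to $x$. For large $n$ it is contained in $J$
exactly when $x\in J$, and it meets $J$ exactly when $x\in\overline J$. By
dominated convergence, the $\mu$-measures of the unions of the two families in
\eqref{count} tend to $\mu(J)$ and $\mu(\overline J)$. Each of these measures
differs from the corresponding fraction in \eqref{count} by at most
$\varepsilon_n$.
\end{proof}

If $\LL(\partial J)=0$, and in particular if $J$ is an interval, both limits in
\eqref{count} equal $\mu(J)$. By weak* convergence, so does the limiting
fraction of cut points in $J$. For general open sets these counts can differ.

\begin{example}[Dense open sets]\label{ex.open}
Let $f=\LL$ on $I=(0,1)$, so that $x_j^n=j/n$ and $\mu=\LL$. Let $J\subseteq I$
be an open set of measure less than $1$ that contains every rational point of
$I$. All the cut points lie in $J$ and all the intervals $I_j^n$ meet $J$,
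although $\mu(J)<1$.
\end{example}

\begin{remark}[Eigenvalues]
The distribution of the zeros, the eigenvalue asymptotics and the Weyl law are
derived in \cite[Section~4]{tilzuc} from the square root of the first Dirichlet
eigenvalue. This set-function is strictly decreasing, and zeros are counted
there only in intervals. Neither correction affects those results.
\end{remark}

\begin{thebibliography}{99}

\bibitem{aumdom} Y. Aumann and Y. Dombb, \emph{The efficiency of fair division
with connected pieces}, ACM Trans. Econ. Comput. \textbf{3} (2015), Art.~23.

\bibitem{avvkar} S. Avvakumov and R. Karasev, \emph{Equipartition of a
segment}, Math. Oper. Res. \textbf{48} (2023), 194--202.

\bibitem{barver} S. Barman and P. Verma, \emph{Fair division beyond monotone
valuations with applications to equitable graph partitioning},
arXiv:2501.14609.

\bibitem{bhsrva} U. Bhaskar, A. R. Sricharan and R. Vaish, \emph{Connected
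equitable cake division via Sperner's lemma}, Inform. Process. Lett. (2025).

\bibitem{burhal} H. G. Burchard and D. F. Hale, \emph{Piecewise polynomial
approximation on optimal meshes}, J. Approx. Theory \textbf{14} (1975),
128--147.

\bibitem{cedopi} K. Cechl\'arov\'a, J. Dobo\v{s} and E. Pill\'arov\'a, \emph{On
the existence of equitable cake divisions}, Inform. Sci. \textbf{228} (2013),
239--245.

\bibitem{cheze} G. Ch\`eze, \emph{Existence of a simple and equitable fair
division: a short proof}, arXiv:1703.09804.

\bibitem{lawson} C. L. Lawson, \emph{Characteristic properties of the segmented
rational minmax approximation problem}, Numer. Math. \textbf{6} (1964),
293--301.

\bibitem{mcclure} D. E. McClure, \emph{Nonlinear segmented function
approximation and analysis of line patterns}, Quart. Appl. Math. \textbf{33}
(1975), 1--37.

\bibitem{mnss} G. Meinardus, G. N\"urnberger, M. Sommer and H. Strauss,
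\emph{Algorithms for piecewise polynomials and splines with free knots}, Math.
Comp. \textbf{53} (1989), 235--247.

\bibitem{scheffe} H. Scheff\'e, \emph{A useful convergence theorem for
probability distributions}, Ann. Math. Statist. \textbf{18} (1947), 434--438.

\bibitem{segszi} E. Segal-Halevi and B. Sziklai, \emph{Resource-monotonicity
and population-monotonicity in connected cake-cutting}, arXiv:1703.08928.

\bibitem{tilzuc} P. Tilli and D. Zucco, \emph{Optimal partitioning of an
interval and applications to Sturm-Liouville eigenvalues}, arXiv:1905.02432.

\end{thebibliography}

\end{document}
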